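# Query Answering with MSO-Definable Restrictions: No Dichotomy unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study query answering when distinguished relations must obey a *regular restriction*: a condition that is definable in monadic or guarded second-order logic (MSO, GSO) and whose violations are preserved by homomorphisms. Extendability to a linear order is one example. Query answering under guarded negation constraints is decidable for all such restrictions, and has coNP data complexity if the restriction can be checked in NP. Our main result is that every language in the polynomial hierarchy is equivalent, under polynomial-time Turing reductions, to checking some MSO-definable regular restriction. Hence, unless P = NP, some of these query answering problems lie in coNP but are neither tractable nor coNP-hard. The same construction shows that every language is equivalent to the constraint satisfaction problem of an ω-categorical structure. In particular, NP-intermediate ω-categorical constraint satisfaction problems exist unless P = NP.

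## 1 Introduction

The *query answering problem* (QA) takes a finite set of facts, some constraints and a query, and asks whether the query holds in all extensions of the facts that satisfy the constraints. Amarilli, Benedikt, Bourhis and Vanden Boom [1] study QA when certain *distinguished relations* must be transitive, be transitive closures, or be linear orders. For suitable guarded constraints they obtain decidability and coNP data complexity. Wherever their data complexity bounds are tight, the problem is complete for P or for coNP.

Two features of these semantics drive such results. Violations persist under homomorphisms, so models can be unravelled into trees. Moreover, only a bounded amount of information can cross an interface of bounded size, so trees can be processed by automata. A natural question is whether these features also force a *dichotomy*: is every resulting problem in coNP either tractable or coNP-complete?

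We first recall what is known for ontologies. Unions of conjunctive queries under $\mathcal{ALC}$ ontologies have a dichotomy. They correspond to the logic MMSNP [3], which reduces to constraint satisfaction problems (CSPs) over finite domains [12, 17], and those were classified by Bulatov [8] and Zhuk [23]. The dichotomy fails with functional roles [19], where preservation under homomorphisms is lost. It also fails for monotone SNP [12], where unbounded information can cross a small interface.

We next turn to constraint satisfaction, where the two features together have an exact meaning: they characterize the CSPs of *ω-categorical* structures [5]. These include all CSPs definable in MSO or GSO [6].

Bodirsky and Grohe [4] showed that every language $L$ is polynomial-time equivalent to a CSP over some infinite structure. For ω-categorical structures they obtained a weaker statement: $L$ reduces to a CSP that lies in $\mathrm{coNP}^L$. They also constructed ω-categorical CSPs that are *coNP*-intermediate if P ≠ NP. Later work supplies such examples with further algebraic properties [15], and ω-categorical CSPs complete for levels of the polynomial hierarchy [6, 16].

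These results do not settle our question. QA corresponds to the *complement* of a CSP, so we need an intermediate CSP inside *NP*. The construction of [4] hides words in large clique-like forbidden structures, and checking that none is present is a coNP task. To our knowledge, it was open whether an ω-categorical CSP can be NP-intermediate, even without any definability requirement.

The main contribution of this work is to remove this overhead. Every language is polynomial-time equivalent to an ω-categorical CSP (Theorem 3). If the language is in the polynomial hierarchy (PH), the CSP can be defined by one MSO sentence (Theorem 2). This range is optimal, since MSO-definable classes lie in PH. Thus, unless P = NP, there is no dichotomy for QA with regular restrictions, although decidability and the coNP bound continue to hold (Theorem 1).

| CSPs | Earlier results | This paper |
|---|---|---|
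| ω-categorical | $L$ reduces to a CSP in $\mathrm{coNP}^L$ [4] | equivalent to $L$, for every $L$ |
| MSO-definable | complete problems for levels of PH [6, 16] | equivalent to $L$, for every $L\in\mathrm{PH}$ |

Following [4], we store words in parts of the data that no small interface can cut. The new step is to replace cliques by a notion of high connectivity that survives homomorphisms and can also be searched for in polynomial time. We obtain it by bootstrapping. Well-connected sets are required to carry a modular counter. The counter prevents homomorphisms from collapsing them, and so supports a stronger notion of connectivity. Sets that are connected in this stronger sense must carry a larger counter, and so on.

The restrictions we construct are artificial. We do not settle the dichotomy question for the three specific semantics of [1]. Nor do we refute the Bodirsky–Pinsker conjecture [7], which concerns the smaller class of reducts of finitely bounded homogeneous structures.

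## 2 Preliminaries

Signatures are finite and relational. A set of facts is viewed as a structure on the elements it mentions. CQ and UCQ stand for Boolean conjunctive queries and their unions.

**Logics.** The *guarded negation fragment* GNF [2] is built from atoms and equalities using $\wedge$, $\vee$, $\exists$ and formulas $\alpha\wedge\neg\psi$. Here $\alpha$ is an atom or equality containing all free variables of $\psi$. MSO extends first-order logic with quantifiers over sets of elements. GSO also allows quantifiers over sets of facts.

**Problems considered.** A class $K$ of finite structures is *closed under inverse homomorphisms* if $D\in K$ whenever $D$ maps homomorphically to a member of $K$.

Let $\sigma_{\mathcal D}\subseteq\sigma$ be the distinguished signature. A *regular restriction* is a GSO sentence $\theta$ over $\sigma_{\mathcal D}$ whose finite models are closed under inverse homomorphisms. By convention, the empty set of facts satisfies $\theta$. We say that $\theta$ is *in NP* if its class of finite models is. A set of facts *respects* $\theta$ if all its finite sets of $\sigma_{\mathcal D}$-facts satisfy $\theta$.

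For a finite nonempty set of facts $\mathcal F_0$, the problem $\mathsf{QA}_\theta(\mathcal F_0,\Sigma,Q)$ asks whether $Q$ holds in every $\mathcal F\supseteq\mathcal F_0$, finite or infinite, that satisfies $\Sigma$ and respects $\theta$.

A *conjunctive reduction* to $L$ is a polynomial-time algorithm that either rejects or outputs a list of words. The input must be a positive instance exactly when a list is output and all its words are in $L$. We call a problem *equivalent to $L$* if $L$ reduces to it by a polynomial-time many-one reduction and it has a conjunctive reduction to $L$. This implies polynomial-time Turing equivalence. If $L\in\mathrm{NP}$, then every problem equivalent to $L$ is in NP.

**Interfaces.** A *$k$-pointed* structure $(D,\bar a)$ is a finite structure with a $k$-tuple of elements. The *gluing* $(D,\bar a)\oplus(X,\bar x)$ is the disjoint union with each $a_i$ identified with $x_i$.

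A class $K$ has *finite index* if, for every $k$, the $k$-pointed structures can be divided into finitely many *types* so that membership of $(D,\bar a)\oplus(X,\bar x)$ in $K$ depends on $(D,\bar a)$ only through its type.

We write $\mathrm{CSP}(B)$ for the class of finite structures that map homomorphically to $B$. A countable structure is *ω-categorical* if its first-order theory has only one countable model up to isomorphism. We use two known results.

**Fact 1** ([10]; see also [6]). *Every GSO-definable class of finite structures has finite index.*

**Fact 2** ([5]; see also [6]). *A nonempty class of finite structures that is closed under inverse homomorphisms and disjoint unions is the CSP of an ω-categorical structure if and only if it has finite index.*

**Examples.** The following are regular restrictions in NP.

- The relation $<$ is acyclic, that is, it extends to a strict linear order.
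- A given UCQ fails once each binary distinguished relation is replaced by its transitive closure.
- The graph of a distinguished relation is 3-colourable.

## 3 Decidability results for regular restrictions

Regular restrictions admit decidability and data complexity bounds of the kind proved in [1].

**Theorem 1.** *We can decide $\mathsf{QA}_\theta(\mathcal F_0,\Sigma,Q)$, where $\theta$ ranges over regular restrictions, $\Sigma$ over GNF sentences and $Q$ over UCQs. For fixed $\theta$, $\Sigma$ and $Q$ with $\theta$ in NP, the problem is in coNP.*

The proof (Appendix A) uses established methods [1, 2, 13]. For decidability, we unravel a countermodel into one of bounded treewidth. For data complexity, we attach one of finitely many gadgets to each fact of $\mathcal F_0$ and test the resulting finite set.

## 4 Non-dichotomy results

We now state the main results.

**Theorem 2.** *For every $L\in\mathrm{PH}$ there is an MSO sentence $\theta$ over seven binary relations whose class of finite models is closed under inverse homomorphisms and disjoint unions, and is equivalent to $L$. The sentence can be computed from a second-order definition of $L$.*

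**Theorem 3.** *For every $L\subseteq\{0,1\}^*$ there is an ω-categorical structure, with two binary and three unary relations, whose CSP is equivalent to $L$.*

Let $Q_0=\exists x\,U(x)$, where $U$ is not distinguished. Then $\mathsf{QA}_\theta(\mathcal F_0,\emptyset,Q_0)$ fails exactly when $\mathcal F_0$ has no $U$-fact and its distinguished facts satisfy $\theta$. By Ladner's theorem [18], if P ≠ NP then some $L\in\mathrm{NP}\setminus\mathrm P$ is not NP-hard under polynomial-time Turing reductions. Applying Theorem 2 to this $L$, together with Facts 1 and 2, gives:

**Corollary 1.** *Assume P ≠ NP.*

1. *There is an MSO-definable regular restriction $\theta$ in NP such that $\mathsf{QA}_\theta(\cdot,\emptyset,Q_0)$ is in coNP, is not in P, and is not coNP-hard.*
2. *There is an ω-categorical structure whose CSP is MSO-definable, is in NP, is not in P, and is not NP-hard.*

**The construction.** Fix $L$ and an integer $d\ge1$, which controls padding. The signature $\tau$ has binary relations $S,E$ and unary relations $P_0,P_1,P_\#$. An element of $P_c$ *carries the letter* $c$. A set of elements is identified with the substructure it induces. When we speak of $S$-connectivity, $E$-connectivity or $E$-neighbours, we ignore the directions of edges.

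An *$N$-grading* of a set $H$ is a map $g:H\to\mathbb Z_N$ with $g(v)=g(u)+1$ for every fact $S(u,v)$ in $H$. On an $S$-connected set, any two $N$-gradings differ by a constant. None of the notions below depends on this constant.

A *stage* is a number $m\in\{1,2,4,8,\dots\}$. Put $N_m=\operatorname{lcm}(1,\dots,m)$, so that $m$ divides $N_m$ and $N_m$ divides $N_{2m}$. For $m\ge2$, a *half-set* is a subset of $\mathbb Z_m$ of size $m/2$.

**Definition 1.** A set $H$ is *1-solid* if it is nonempty and $S$-connected. For a stage $m\ge2$, it is *$m$-solid* if it is $S$-connected and has a surjective $N_m$-grading $g$ with the following property. For every half-set $J$, the set
$$H_J=\{v\in H: (g(v)\bmod m)\in J\}$$
is $E$-connected, and every element of $H\setminus H_J$ has an $E$-neighbour in $H_J$.

Suppose that $H$ is $m$-solid and has an $N_{2m}$-grading $g$. Let $w\in\{0,1\}^*$ and $t=(|w|+2)^d$. We say that $H$ *displays $w$ at stage $m$* if $t\le N_{2m}$ and there are $v_1,\dots,v_t\in H$ such that:

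- (D1) $S(v_i,v_{i+1})$ holds for all $i<t$;
- (D2) $v_1,\dots,v_{|w|+2}$ carry, in order, the letters of $\#w\#$;
- (D3) for all $i,j\le t$ there is a fact $E(u,u')$ in $H$ with $g(u)=g(v_i)$ and $g(u')=g(v_j)$.

Note that the $v_i$ then have distinct $g$-values. A *clash* at stage $m$ consists of two elements of $H$, possibly equal, that have the same $g$-value and carry different letters.

**Definition 2.** The class $K(L,d)$ consists of the finite $\tau$-structures in which, for every stage $m$, every $m$-solid set $H$ obeys two rules:

- (G) $H$ has an $N_{2m}$-grading.
- (W) If $H$ displays $w$ at stage $m$, then $w\in L$ and $H$ has no clash at stage $m$.

**Closure properties.** Solid sets are highly connected in the ordinary sense.

**Lemma 1.** *If $H$ is $m$-solid, $m\ge2$ and $|Z|\le m/2$, then $H\setminus Z$ is nonempty and $E$-connected.*

Homomorphisms can destroy ordinary high connectivity. Solidity survives because rule (G) at stage $m$ gives the image the grading it needs at stage $2m$.

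**Proposition 1.** *$K(L,d)$ is closed under inverse homomorphisms and disjoint unions.*

By Lemma 1, an interface of size $k$ cuts solid sets of only finitely many stages. These stages involve finitely many moduli and finitely many words.

**Proposition 2.** *$K(L,d)$ has finite index.*

These three statements are proved in Appendix B.

**Data complexity.** A structure can have exponentially many solid sets. However, a few of them cover all the others.

**Lemma 2.** *Given a $\tau$-structure with $n$ elements, we can in polynomial time either find a violation of (G), or compute for each stage $m$ with $N_m\le n$ a list $\mathcal L_m$ of at most $n^2$ sets such that:*

1. *every member of $\mathcal L_m$ is $m$-solid and has an $N_{2m}$-grading;*
2. *every $m$-solid set is contained in a member of $\mathcal L_m$.*

We split recursively along separators, as in the search for highly connected subgraphs [20]. Our separators consist of half of the residue classes. They may contain almost all elements, and they are copied into every branch. What keeps the recursion small is that the squared geometric mean of the class sizes, summed over all branches, never increases. The proofs of Lemma 2 and of the following consequence are in Appendix C.

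**Proposition 3.** *$K(L,d)$ is equivalent to $L$.*

The class $K(L,1)$ contains all structures without facts. Theorem 3 therefore follows from Propositions 1–3 and Fact 2.

**Definability.** Definition 2 uses unbounded moduli, which no GSO sentence can handle on arbitrary structures. In a highly connected set, however, Menger's theorem lets GSO compare the sizes of small sets. In an $m$-solid set this suffices to count modulo each $p\le2m$, and hence modulo $N_{2m}$. This is why we chose least common multiples.

For $L\in\mathrm{PH}$, the words $\#w\#$ with $w\in L$ are defined by a second-order sentence $\lambda$ over successor and the letter predicates [11, 22].

**Proposition 4.** *If the relation variables of $\lambda$ have arity at most $d$, then $K(L,d)$ is defined by a GSO sentence computable from $\lambda$ and $d$.*

To pass from GSO to MSO, we represent facts by elements and work mod  the identifications this requires. This device is borrowed from Figueira, Figueira and Nakamura [14]. Appendix D proves Proposition 4 and completes the proof of Theorem 2.

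## 5 Undecidability results for classification

The tractable and the coNP-complete cases cannot be told apart algorithmically either, even when intermediate cases are excluded.

**Theorem 4.** *Given a Turing machine $T$, we can compute an MSO-definable regular restriction $\theta_T$ in NP such that $\mathsf{QA}_{\theta_T}(\cdot,\emptyset,Q_0)$ is coNP-complete if $T$ halts on the empty input, and is in P otherwise. Hence tractability is undecidable for regular restrictions in NP, unless P = NP.*

*Proof.* Let $L_T$ be the set of words $w\in\mathrm{SAT}$ such that $T$ halts within $|w|$ steps. This language is empty if $T$ does not halt. Otherwise it differs from SAT on finitely many words. Fagin's theorem [11] effectively provides a second-order definition of $L_T$, and we apply Theorem 2. ∎

## 6 Conclusion

Preservation under homomorphisms and MSO-definability make guarded query answering decidable. Within the polynomial hierarchy, they place no restriction on its data complexity up to polynomial-time Turing equivalence. Likewise, ω-categoricity alone places no restriction on the complexity of a CSP.

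A dichotomy for transitivity, transitive closure or linear orders must therefore use more about these semantics than the two features we have isolated. It remains to find a natural class of restrictions that includes them and has a dichotomy.

## A Upper bounds (Proof of Theorem 1)

**Normal form.** Write $\varphi=\Sigma\wedge\neg Q$ in GNF, using an equality guard for the negation. For each subformula $\alpha\wedge\neg\psi$, introduce a fresh atom $R(\bar x)$ on the variables of $\alpha$. For a subformula $\chi$, let $\chi^*$ be obtained by replacing its maximal subformulas of this shape with their atoms. Then $\chi^*$ is positive existential.

The *denials* are the sentences $\neg\exists\bar x\,(R(\bar x)\wedge\psi^*)$. The *requirements* are $\varphi^*$, the sentences
$$\forall\bar x\,(R(\bar x)\to\alpha),\qquad \forall\bar x\,(\alpha\to R(\bar x)\vee\psi^*),$$
and the statement that every element occurs in a $\sigma$-fact. By induction on subformulas, these force $R(\bar x)$ to be equivalent to $\alpha\wedge\neg\psi$. So the models of $\varphi$ are the reducts of the models of the denials and requirements.

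Our sets of facts are nonempty, and every element occurs in a fact. Each requirement can therefore be written as finitely many universally quantified implications from a relational atom to a positive existential formula. In particular, *the requirements are preserved under unions of sets of facts*.

Let $\mathcal C$ be the class of finite sets of facts that satisfy the denials and whose distinguished facts satisfy $\theta$. It is GSO-definable and closed under inverse homomorphisms, and it is in NP if $\theta$ is. A *countermodel* is a set $M\supseteq\mathcal F_0$ that satisfies the requirements and has all its finite subsets in $\mathcal C$. Thus $\mathsf{QA}_\theta$ fails exactly when a countermodel exists.

**Decidability.** Given a countermodel $M$, we build a set $M'$ and a homomorphism $h:M'\to M$ that is injective on the elements of each fact. Start with $\mathcal F_0$ and the identity.

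Whenever a fact $f$ matches the premise of a requirement, choose a subset of $M$ that contains $h(f)$ and witnesses the conclusion for $h(f)$. Its size can be bounded in terms of the requirement. Add a copy of this subset in which $h(f)$ is renamed to $f$ and all other elements are fresh.

If all such pairs are eventually treated, the limit $M'$ is a countable countermodel. Its treewidth has a computable bound, since $\mathcal F_0$ and the added copies form the bags of a tree decomposition.

Being a countermodel is expressible in GSO with a finiteness predicate. Satisfiability of this logic over countable structures of a given treewidth is decidable [9]: such structures are interpreted in the labelled infinite binary tree, where finiteness is definable and Rabin's theorem [21] applies.

**Data complexity.** Fix $\theta$, $\Sigma$ and $Q$. Consider pairs $(W,f)$, where $W$ is a finite set of facts and $f=A(\bar a)\in W$. The *type* of $(W,f)$ consists of $A$, the equality pattern of $\bar a$, and the type of $(W,\bar a)$ for $\mathcal C$. There are finitely many types, by Fact 1.

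Let $M$ satisfy the requirements and let $f\in M$. A type $t$ is *cofinal* for $(M,f)$ if every finite subset of $M$ lies in a finite $W\subseteq M$ with $(W,f)$ of type $t$. Some type is cofinal. Otherwise, take a counterexample for each type; their union with $f$ could have no type.

For every type $t$ that is cofinal for some pair, fix one such pair $(M_t,f_t)$ and a finite $W_t\subseteq M_t$ with $(W_t,f_t)$ of type $t$. These finitely many gadgets do not depend on $\mathcal F_0$.

Our algorithm guesses, for each $f\in\mathcal F_0$, one of these types $t(f)$ with the relation and equality pattern of $f$. It makes a copy of $W_{t(f)}$ in which $f_{t(f)}$ is renamed to $f$ and all other elements are fresh. It accepts if the union of the copies is in $\mathcal C$. This is an NP algorithm.

Suppose that $M$ is a countermodel. For each $f$, choose $t(f)$ cofinal for $(M,f)$ and a finite subset of $M$ of that type. The union of copies of these subsets, formed as above, maps homomorphically to a finite subset of $M$. So it is in $\mathcal C$. Replacing the copies one at a time by the gadgets of the same types preserves membership. Hence the algorithm accepts.

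Conversely, suppose it accepts. Form the corresponding union of copies of the sets $M_{t(f)}$. It contains $\mathcal F_0$ and satisfies the requirements. By cofinality, each of its finite subsets lies in a union of finite parts of types $t(f)$. That union is in $\mathcal C$ by the same replacement argument, and hence so is the subset. We have found a countermodel. ∎

## B Closure properties (Proofs of Lemma 1 and Propositions 1 and 2)

### B.1 Proof of Lemma 1

The elements of $Z\cap H$ have at most $m/2$ residues modulo $m$. Choose a half-set $J$ that avoids them. Then $H_J\subseteq H\setminus Z$. The set $H_J$ is nonempty by surjectivity and is $E$-connected. Every other element of $H\setminus Z$ has an $E$-neighbour in it. ∎

### B.2 Proof of Proposition 1

Solidity and the two rules depend only on the substructure induced by $H$. Solid sets are $S$-connected, so the class is closed under disjoint unions.

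Next, *every $2m$-solid set is $m$-solid*. This is clear for $m=1$. For $m\ge2$, reduce the grading modulo $N_m$, and note that the preimage in $\mathbb Z_{2m}$ of a half-set of $\mathbb Z_m$ is a half-set.

Let $h:D\to D'$ be a homomorphism with $D'\in K(L,d)$. We show by induction on stages that *$h$ maps $m$-solid sets onto $m$-solid sets*. For $m=1$ this holds because $h$ preserves $S$-connectivity.

For the induction step, let $H$ be $2m$-solid. Then $H$ is $m$-solid, and so is $H'=h(H)$ by induction. Rule (G) in $D'$ gives an $N_{2m}$-grading $g'$ of $H'$. The map $g'\circ h$ is an $N_{2m}$-grading of $H$. By uniqueness up to a constant, it witnesses that $H$ is $2m$-solid. Hence $g'$ is surjective, and $H'_J=h(H_J)$ for every half-set $J\subseteq\mathbb Z_{2m}$. So $H'_J$ is $E$-connected. Each element of $H'\setminus H'_J$ is the image of an element of $H\setminus H_J$, and therefore has an $E$-neighbour in $H'_J$. Thus $H'$ is $2m$-solid.

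Now let $H$ be any $m$-solid set in $D$. Its image is $m$-solid and so has an $N_{2m}$-grading $g'$. Then $g'\circ h$ establishes (G) for $H$. If $H$ displays $w$ at stage $m$, then so does $h(H)$, by applying $h$ to the witnesses of (D1)–(D3). Likewise, a clash in $H$ maps to a clash in $h(H)$. So (W) for $h(H)$ implies (W) for $H$. ∎

### B.3 Proof of Proposition 2

Fix $k$. Call a stage *high* if $m\ge\max(2,2k)$, and *low* otherwise.

For a fixed stage, the rules are expressible in MSO, whatever $L$ is. A grading is a partition into a fixed number of sets, and only finitely many words can be displayed. There are finitely many low stages. By Fact 1, there are finitely many *low types* of $k$-pointed structures that determine whether a gluing obeys the rules at all low stages.

A *frame* is a $k$-pointed structure all of whose elements occur in its tuple. There are finitely many frames up to isomorphism. Define the type of $(D,\bar a)$ to consist of:

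1. its low type;
2. the equalities and facts that hold among the entries of $\bar a$;
3. the set of frames $F$ such that $(D,\bar a)\oplus F$ obeys the rules at all high stages.

There are finitely many such types.

Consider $G=(D,\bar a)\oplus(X,\bar x)$. Let $F$ be the frame induced in $G$ on the glued tuple, and let $Z$ be its set of elements. The frame $F$ is determined by $(X,\bar x)$ and item 2. The structure $G$ is the union of its induced substructures
$$G_1=(D,\bar a)\oplus F\qquad\text{and}\qquad G_2=(X,\bar x)\oplus F,$$
which intersect in $Z$.

Let $H$ be $m$-solid in $G$ for a high stage $m$. Since $|Z|\le k\le m/2$, Lemma 1 shows that $H\setminus Z$ is $E$-connected. So $H$ lies entirely in $G_1$ or entirely in $G_2$. Consequently, $G$ obeys the rules at all high stages exactly when $G_1$ and $G_2$ do. For $G_1$ this is recorded by item 3, while $G_2$ depends on $D$ only through $F$. The low stages are handled by item 1. ∎

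## C Complexity (Proofs of Lemma 2 and Proposition 3)

### C.1 Proof of Lemma 2

An $m$-solid set has at least $N_m$ elements, so only stages with $N_m\le n$ matter. Every prime power dividing $\binom m{m/2}$ is at most $m$, by Legendre's formula. Hence $\binom m{m/2}$ divides $N_m$, and each relevant stage has at most $n$ half-sets. The existence of a grading is tested by propagating values along $S$.

Let $\mathcal L_1$ be the list of $S$-components. Whenever a list $\mathcal L_m$ has been computed, we test its members for $N_{2m}$-gradings, and we report a violation of (G) if one is missing.

**Splitting.** Let $m\ge2$, let $U\in\mathcal L_{m/2}$, and let $g$ be an $N_m$-grading of $U$. For $X\subseteq U$, define $X_J$ using $g$. The procedure $\mathrm{Split}(X)$ executes the first applicable case:

1. If $g(X)\ne\mathbb Z_{N_m}$, discard $X$.
2. If $X$ is not $S$-connected, recurse on its $S$-components.
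3. If $X_J$ is not $E$-connected for some half-set $J$, choose such a $J$. Recurse on $C\cup(X\setminus X_J)$ for each $E$-component $C$ of $X_J$.
4. If, for some half-set $J$, an element $v\in X\setminus X_J$ has no $E$-neighbour in $X_J$, choose such a $v$ and recurse on $X\setminus\{v\}$.
5. Otherwise, output $X$.

Let $\mathcal L_m$ collect the outputs of $\mathrm{Split}(U)$ over all $U\in\mathcal L_{m/2}$. Every output is $m$-solid.

**Completeness.** Let $H$ be $m$-solid. It is also $(m/2)$-solid (Appendix B.2), so it lies in some $U\in\mathcal L_{m/2}$. By uniqueness of gradings, the restriction of $g$ witnesses that $H$ is $m$-solid.

Suppose that $H\subseteq X$ in some call. Case 1 does not apply. In case 2, $H$ lies in one component. In case 3, the connected set $H_J\subseteq X_J$ lies in one component $C$, so $H\subseteq C\cup(X\setminus X_J)$. In case 4, we have $v\notin H$. Recursive calls are on proper subsets, so $H$ is eventually contained in an output.

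**Counting.** For $r\in\mathbb Z_m$, let $X_r=\{v\in X:g(v)\equiv r\pmod m\}$, and put
$$\Phi_m(X)=\prod_{r\in\mathbb Z_m}|X_r|^{2/m}.$$
This value does not change when $g$ is shifted by a constant. We also put $\Phi_1(X)=|X|^2$.

Suppose that a call on $X$ recurses on $X^1,\dots,X^s$. In each of cases 2–4, there is a half-set $J$ for which the sets $X^i_J$ are pairwise disjoint. Since $|J|\cdot 2/m=1$, Hölder's inequality gives
$$\sum_{i}\prod_{r\in J}|X^i_r|^{2/m}\;\le\;\prod_{r\in J}\Big(\sum_i|X^i_r|\Big)^{2/m}\;\le\;\prod_{r\in J}|X_r|^{2/m}.$$
For $r\notin J$ we have $|X_r^i|\le|X_r|$. Therefore
$$\sum_i\Phi_m(X^i)\le\Phi_m(X).\tag{1}$$

Each residue class modulo $m/2$ is the union of two classes modulo $m$. Also, the grading of $U$ used at stage $m/2$ agrees with $g$ modulo $m/2$, up to a constant. Bounding each of the two smaller classes by the larger one gives
$$\Phi_m(U)\le\Phi_{m/2}(U).\tag{2}$$

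From (1) and (2), by induction on stages,
$$\sum_{X\in\mathcal L_m}\Phi_m(X)\;\le\;\sum_{U\in\mathcal L_{m/2}}\Phi_{m/2}(U)\;\le\;\sum_{U\in\mathcal L_1}|U|^2\;\le\; n^2 .$$

A set that is not discarded meets every residue class, so its value of $\Phi_m$ is at least 1. Thus $|\mathcal L_m|\le n^2$. By (1), each stage likewise has at most $n^2$ non-discarded calls at any given recursion depth. The depth is at most $n$, and each call makes at most $n$ recursive calls. Each call takes polynomial time, and there are at most $n$ relevant stages. ∎

### C.2 Proof of Proposition 3

**From $L$ to $K(L,d)$.** Given $w$, let $t=(|w|+2)^d$. Let $C_w$ have elements $1,\dots,t$, the facts $S(i,i+1)$ for $i<t$, and the facts $E(i,j)$ for all $i,j$. Its first $|w|+2$ elements carry the letters of $\#w\#$, and the others carry no letter. It is computable in polynomial time. For every $N$, the map $i\mapsto i\bmod N$ is a grading, so (G) always holds in $C_w$.

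Suppose that $w\notin L$. Let $m$ be the largest stage with $N_m\le t$. Then the whole of $C_w$ is $m$-solid. Since $t<N_{2m}$, it displays $w$ at stage $m$. So (W) fails.

Suppose that $w\in L$, and that an $m$-solid subset displays a word at stage $m$. Only the elements $1$ and $|w|+2$ carry $\#$, so this word is $w$. It follows that $t\le N_{2m}$, so the $N_{2m}$-grading is injective and there is no clash. Thus (W) holds.

Hence $C_w\in K(L,d)$ if and only if $w\in L$.

**From $K(L,d)$ to $L$.** Run the algorithm of Lemma 2, and reject if it finds a violation of (G). Otherwise, every $m$-solid set $H$ inherits an $N_{2m}$-grading from some $U\in\mathcal L_m$ that contains it. So (G) holds everywhere. A word displayed by $H$ is displayed by $U$, and a clash in $H$ is a clash in $U$. It therefore suffices to check (W) on the listed sets.

For each $U\in\mathcal L_m$, consider every $v\in U$ and every $\ell$ with $(\ell+2)^d\le\min(|U|,N_{2m})$. We test whether $U$ displays some word of length $\ell$ with $v_1=v$. Conditions (D1) and (D2) ask for a walk of a given length with prescribed sets of allowed letters, which is found by dynamic programming. Condition (D3) depends only on $g(v)$ and $\ell$.

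If the test succeeds and $U$ has a clash, reject. If it succeeds and $U$ has no clash, then the displayed word is determined by $g(v)$ and $\ell$. Add it to the output list.

This takes polynomial time. The input is in $K(L,d)$ exactly when we do not reject and all listed words are in $L$. ∎

## D Definability (Proofs of Proposition 4 and Theorem 2)

### D.1 Proof of Proposition 4

We express that some solid set violates a rule. Stages 1, 2 and 4 are handled by separate MSO sentences, as in Appendix B.3. Membership in $L$ of the finitely many words involved is computed from $\lambda$.

For the stages $m\ge8$ we give a single sentence. It begins with $\exists H\,\exists R$, where $R\subseteq H$ is a *ruler* whose size is meant to be $2m$. All further quantifiers range over the substructure $H$. We use freely that GSO can express connectivity, quantify over simple paths (as sets of facts with a start vertex), and define the order of the vertices along such a path. Paths may traverse edges in either direction unless they are called directed.

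**Comparing small sets.** Let $\mathrm{Link}(A,B)$ say that there is a subgraph of the $E$-graph that contains $A\cup B$ and in which every component has exactly one element of $A$ and exactly one element of $B$. Let $A\approx B$ say that $A$ and $B$ can each be partitioned into four possibly empty parts with $\mathrm{Link}(A_i,B_i)$ for $i=1,\dots,4$. Both are GSO formulas, and $A\approx B$ always implies $|A|=|B|$.

Suppose that $H$ is $m$-solid and $|A|=|B|\le m/2$. By Lemma 1, no set of fewer than $|A|$ elements meets all $E$-paths from $A$ to $B$. Menger's theorem gives $|A|$ disjoint such paths, possibly trivial. So $\mathrm{Link}(A,B)$ holds. Consequently, in an $m$-solid set, $A\approx B$ holds whenever $|A|=|B|\le2m$.

**Calibration.** Call $(H,R)$ *calibrated* if:

1. $H$ is $S$-connected, and $R$ is the vertex set of a simple $S$-path;
2. for all $A,B\subseteq H$, $R'\subsetneq R$, $a\in H\setminus A$ and $b\in H\setminus B$, if $A\approx B$ and $A\approx R'$, then $A\cup\{a\}\approx B\cup\{b\}$.

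This is a GSO condition. We have $\emptyset\approx\emptyset$. So, by induction on size, item 2 holds exactly when $A\approx B$ for all sets with $|A|=|B|\le|R|$.

Every $m$-solid set $H$ with $m\ge8$ has a ruler of size $2m$ for which $(H,R)$ is calibrated. Indeed, a simple $S$-path between elements of grades $0$ and $N_m/2$ has at least $N_m/2\ge m(m-1)/2\ge2m$ edges. Let $R$ consist of its first $2m$ vertices. Item 2 then follows from Menger's theorem as above.

Our sentence asserts that $(H,R)$ is calibrated. *All the formulas below have their stated meaning under this assumption alone*, so there is no circularity in using them to define solidity.

**Counting along paths.** A number $p\le|R|$ is represented by a subset of $R$ of size $p$. Let $A\subseteq R$ have size $p\ge1$, let $B\subsetneq A$, and let $X$ be a set of vertices on a simple path. Then $|X|\equiv|B|\pmod p$ if and only if $X$ can be cut, in path order, into consecutive blocks that are each $\approx A$, followed by a remainder that is $\approx B$. This is expressed by guessing the set of last elements of the blocks. Hence congruence modulo $p$ between the sizes of two such sets is expressible too.

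In particular, we can say that $|R|\ge16$ and that every divisor $p>1$ of $|R|$ is even. This means that $|R|=2m$ for a stage $m\ge8$, and our sentence asserts it. The numbers $m$ and $m/2$ are obtained by halving, using $\approx$.

**Gradings.** The *displacement* of an $S$-path is its number of forward steps minus its number of backward steps. On a simple path, let $X$ be the set of vertices left by a forward step, and $X'$ the set of those left by a backward step. The displacement is $0$ modulo $p$ exactly when $|X|\equiv|X'|\pmod p$. It is $1$ modulo $p$ exactly when this congruence holds after the final vertex is added to $X'$. Both statements are expressible for $p\le2m$.

Two integers are congruent modulo $\operatorname{lcm}(1,\dots,q)$ exactly when they are congruent modulo every $p\le q$. By quantifying over $p$, we can therefore express that a displacement is $0$, or is $1$, modulo each
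$$N\in\{m,\;N_m,\;N_{2m}\}.$$

The set $H$ has an $N$-grading if and only if, for every fact $S(u,v)$, every simple $S$-path from $u$ to $v$ has displacement $1$ modulo $N$. This includes the trivial path when $u=v$. Necessity is clear. For sufficiency, fix a rooted spanning tree and let $g(v)$ be the displacement of the tree path from the root to $v$. For a fact $S(u,v)$, the tree path from $u$ to $v$ then shows that $g(v)-g(u)\equiv1$.

So the existence of an $N$-grading $g$ is expressible. When it exists, the relations $g(v)=g(u)$ and $g(v)=g(u)+1$ are expressible as well, through the displacement of some simple path from $u$ to $v$.

**Solidity and rule (G).** An $N_m$-grading is surjective exactly when for every $u$ there is $v$ with $g(v)=g(u)+1$. Given surjectivity, the sets $H_J$ for half-sets $J$ are exactly the sets
$$\{v: g(v)\equiv g(a)\!\!\pmod m\ \text{ for some }a\in A\},$$
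where $A$ consists of $m/2$ elements with pairwise different residues modulo $m$. Thus we can express that $H$ is $m$-solid, and that it violates (G).

**Rule (W).** Now let $g$ be an $N_{2m}$-grading of $H$. The existence of a clash is expressible. Quantify existentially over a directed $S$-path, with vertex set $V$, on which $g$ is injective and which satisfies (D3). For a directed path, injectivity of $g$ is equivalent to $|V|\le N_{2m}$.

A set $F$ of $E$-facts codes the relation
$$\{(v,v')\in V^2:\ F\text{ contains a fact }E(u,u')\text{ with }g(u)=g(v),\ g(u')=g(v')\}.$$
By (D3) and injectivity, every binary relation on $V$ has a code. So we can quantify over binary relations on $V$.

Quantify over an initial segment $W$ of the path with at least two elements. Require that its first and last elements carry $\#$ and that each of the others carries $0$ or $1$. Quantify over $d$ functions $V\to W$ that together form a bijection $V\to W^d$. Such functions exist exactly when $|V|=|W|^d$. These choices correspond precisely to the ways in which $H$ displays words at stage $m$.

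If there is no clash, then $W$, with the successor relation of the path, is the word structure of a unique word $\#w\#$. Through the bijection, relations on $W$ of arity at most $d$ are coded by subsets of $V$. Hence $\lambda$ translates into a GSO formula stating that $w\in L$. Rule (W) fails exactly when the above choices can be made so that there is a clash or this formula is false.

We have expressed that some solid set violates (G) or (W). The negation defines $K(L,d)$, and every step of the construction is effective. ∎

### D.2 Proof of Theorem 2

Choose $\lambda$ and $d$ as in Proposition 4. Let $\tau'$ have a binary relation $A^i$ for each $A\in\tau$ and each position $i$ of $A$. This gives seven relations. The fact $A^i(e,u)$ is read as "$u$ is the $i$-th argument of the $A$-fact named by $e$".

Given a $\tau'$-structure $D$, let $\sim$ be the least equivalence relation with $u\sim u'$ whenever $A^i(e,u)$ and $A^i(e,u')$ hold for some $A$, $i$ and $e$. The $\tau$-structure $\operatorname{dec}(D)$ has the $\sim$-classes as its elements. It contains $A([u_1],\dots,[u_r])$ whenever some $e$ satisfies $A^i(e,u_i)$ for all $i$. Put
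$$K'=\{D:\operatorname{dec}(D)\in K(L,d)\}.$$

**Closure.** A homomorphism of $\tau'$-structures preserves $\sim$, and so induces a homomorphism of their decodings. Decoding also commutes with disjoint unions. By Proposition 1, $K'$ is closed under inverse homomorphisms and disjoint unions.

**Complexity.** Decoding is a polynomial-time many-one reduction from $K'$ to $K(L,d)$. Conversely, encode a $\tau$-structure by giving each fact a fresh name. The decoding of the result is the original structure with some isolated elements added. These two structures map homomorphically to each other, so either both or neither belong to $K(L,d)$. By Proposition 3, $K'$ is equivalent to $L$.

**Definability.** The relation $\sim$ is MSO-definable, being the equivalence closure of a first-order relation. Sets of elements of $\operatorname{dec}(D)$ correspond to $\sim$-closed sets of elements of $D$. For each $A\in\tau$, every element of $D$ names at most one $A$-fact of $\operatorname{dec}(D)$, and every $A$-fact has a name. So sets of $A$-facts are represented by sets of elements of $D$.

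With these representations, and with equality replaced by $\sim$, the GSO sentence of Proposition 4 translates effectively into an MSO sentence $\theta$ that defines $K'$. ∎
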